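# The Exact Trade-off Between Privacy and Accuracy in Distributed Estimation with Limited Data Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a sensor network can estimate a parameter when the Fisher information leaked about each $k$-th observation must decay like $k^{-\chi}$. Ke, Wang and Zhang achieved every convergence exponent below $1-\chi/2$ for $1\le\chi<2$. Here a 1-bit algorithm attains the exponent $1-\chi/2$ itself, up to an iterated logarithm, and still converges at $\chi=2$. Lower bounds for all regular interactive protocols, at any data rate, show that the exponent is optimal and that convergence is impossible for $\chi>2$. The optimal constants are also determined. At the critical exponent $\chi=1$, with Gaussian observation noises and normalized leakage $b/k$, a sensor can share exactly a fraction $\kappa(b)$ of its information. The function $\kappa$ is explicit and has a phase transition at $b=1/4$.

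## I. Introduction

Sensors that cannot identify a parameter alone must communicate, and their messages disclose something about their observations. Fisher information measures this disclosure, because it limits how well an eavesdropper can reconstruct an observation [4].

Ke, Wang and Zhang [1] studied this problem with 1-bit messages over Markovian switching graphs. Their trade-off theorem [1, Theorem 5] provides, for $\nu\in(\frac12,1)$ and $\chi\in[1,2\nu)$, an algorithm whose leakage and estimation error satisfy

$$\mathbb E\mathcal I_{S}(y_{i,k})=O(k^{-\chi}),\qquad \tilde\theta_{i,k}=O\big(k^{-(\nu-\chi/2)}\big)\quad\text{a.s.}\tag{1}$$

No lower bound is given there.

The closest lower bound is the privacy-preserving Cramér–Rao bound [2]. It treats unbiased estimators under a given constraint on the joint Fisher information matrix of all observations. In (1), each observation has its own constraint, and one budget must serve the estimates at all times. Without privacy, [3] shows that 1-bit communication loses no efficiency if it encodes a statistic of the whole history. Under differential privacy, [5], [6] obtain minimax orders for unequal budgets at a fixed sample size, and [7] designs linear Gaussian mechanisms for running means.

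These works leave three questions open. How fast may the leakage decay before estimation becomes impossible? What is the best convergence rate? What is the best constant? The contributions of this paper are as follows.

1. The error in (1) is improved to $O(\sqrt{\ln\ln k}/k^{1-\chi/2})$, and the endpoint $\chi=2$ is covered. Noise moments of order $\rho>2$ suffice, whereas the rate analysis of [1] uses $\rho>4$.
2. Under leakage of order $\varepsilon_k^2$, convergence is possible if and only if $\sum_k\varepsilon_k=\infty$.
3. For $1<\chi\le2$, the optimal asymptotic covariance of every sensor is determined and attained.
4. For $\chi=1$, the observation noise both limits accuracy and supplies privacy. The optimal covariance under Gaussian noises is given by a water-filling formula. It can be approached under all noises with the same covariance.

The lower bounds concern deterministic measurement matrices. They allow biased estimators and hold at almost every parameter value.

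Several ideas come from earlier work: encoding a statistic of the history [3], weighting data by their budgets [5], [6], filtered Gaussian mechanisms [7], and using the randomness of the data as privacy noise [12]. The lower bounds use the factorization of interactive transcripts [8], sums of per-observation scores [9], and the integration by parts behind the van Trees inequality [10]. The weights in Design I and Proposition 1 b) are those of the classical Hardy inequality.

Section II formulates the problem and Section III gives the algorithm. Sections IV and V analyze privacy and convergence. Section VI proves the lower bounds and the main result, Theorem 5. Section VII gives an example, and Section VIII concludes.

### Notation

$A^+$ is the pseudo-inverse, and symmetric matrices are compared in the positive semi-definite order. $\|\cdot\|$ is the Euclidean norm, and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. The imaginary unit is $\mathrm i$. The letters $c,C$ denote positive constants, and $a_k\sim b_k$ means $a_k/b_k\to1$.

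## II. Preliminaries and problem formulation

### A. Communication graphs

Sensors $1,\dots,N$ communicate over a graph that switches among $M$ undirected graphs according to a homogeneous Markov chain.

**Assumption 1.** The chain is irreducible, and the union graph is connected.

### B. Observation model

Sensor $i$ observes

$$y_{i,k}=H_{i,k}\theta+w_{i,k}\in\mathbb R^{m_i},\qquad k\ge1,$$

where $\theta\in\mathbb R^n$ is unknown. The laws of $H_{i,k}$ and $w_{i,k}$ do not depend on $\theta$. Write $Y_i$ for the observations of sensor $i$, and $Y$ for all observations.

**Assumption 2.** The means $\bar H_i=\mathbb EH_{i,k}$ are known, and $\sum_i\bar H_i^\top\bar H_i>0$.

**Assumption 3.** All $H_{i,k}$ and $w_{i,k}$ are mutually independent and independent of the graphs. Their moments of some order $\rho>2$ are uniformly bounded, and $\mathbb Ew_{i,k}=0$.

This is the model of [1]. Assumptions 1–3 hold throughout.

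### C. Protocols and privacy budgets

The transcript $S_k$ consists of all graphs and messages up to time $k$, and $S=S_\infty$.

**Definition 1.** A protocol is *admissible* if its transcript is a sequence of symbols $s_1,s_2,\dots$ with the following properties.

- i) Each symbol has a prescribed time and author, with finitely many symbols per time step. The author is a sensor or the network, and the network has no observations.
- ii) Given $Y$ and the earlier symbols, $s_l$ has a density $q_l$ with respect to a $\sigma$-finite measure. It depends on $Y$ only through the observations its author has made so far.
- iii) Each $q_l$ is continuously differentiable in $Y$, with $\int\nabla_Yq_l\,ds_l=0$ and $\sup_Y\int\|\nabla_Y(q_1\cdots q_l)\|\,ds_1\cdots ds_l<\infty$.

An estimate $\hat\theta_{i,k}$ is any, possibly randomized, function of $S_k$ and $y_{i,1},\dots,y_{i,k}$. Its error is $\tilde\theta_{i,k}=\hat\theta_{i,k}-\theta$.

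**Remark 1.** Condition iii) is Cramér–Rao regularity. Some such condition is needed, since a noiseless quantizer has zero derivative almost everywhere. Real-valued messages and arbitrary interaction are allowed. The algorithm of [1] with Gaussian, Laplacian or Cauchy privacy noises is admissible.

As in [1], the leakage about $y=y_{i,k}$ is

$$\mathcal I_S(y)=\lim_{K\to\infty}\mathbb E\big[\nabla_y\ln p(S_K|y)\,\nabla_y\ln p(S_K|y)^\top\,\big|\,y\big].$$

The limit is increasing. The density $p(S_K|y)$ is the average of $p(S_K|Y)$ over the other observations, and is differentiated under the integral sign.

Fix matrices $B_i\ge0$ with $\ker(B_i\bar H_i)=\ker\bar H_i$. Examples are any $B_i>0$, and the matrix $\bar H_i\bar H_i^\top$ in the bounds of [1]. Set

$$Q_i=\bar H_i^\top B_i\bar H_i,\qquad Q=\sum_iQ_i>0,$$

and let $\Pi_i$ be the orthogonal projector onto $\ker\bar H_i=\ker Q_i$.

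Two budgets are considered, each imposed for all $i$, $k$ and $\theta$. The *general budget* is

$$\mathbb E\mathcal I_S(y_{i,k})\le\varepsilon_k^2B_i,\tag{2}$$

where $\{\varepsilon_k\}$ is positive and bounded. Define

$$A_k=\sum_{t\le k}\varepsilon_t,\qquad D_k=\sum_{t\le k}\varepsilon_tA_t=\frac12\Big(A_k^2+\sum_{t\le k}\varepsilon_t^2\Big).$$

Then $D_k\le A_k^2$, and $D_k\sim A_k^2/2$ if $A_k\to\infty$.

The *critical budget* refers to the case where $H_{i,k}=\bar H_i$ and $w_{i,k}$ has a known covariance $\Sigma_i>0$. It is

$$\mathbb E\mathcal I_S(y_{i,k})\le\frac{b_i}{k}B_i,\qquad B_i=\Sigma_i^{-1},\quad b_i>0.\tag{3}$$

### D. Problem of interest

The aim is to find the smallest asymptotic error permitted by (2) or (3), and to achieve it with 1 bit per neighbour and time step.

The answer for (3) involves the following function. Let $P(\omega)=1/(\omega^2+\frac14)$, so that $P/2\pi$ is a probability density on $\mathbb R$. Given $b>0$, choose $\lambda>0$ such that

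$$W_b=\min\{1,\lambda P\}\quad\text{satisfies}\quad\frac1{2\pi}\int W_b\,d\omega=b,$$

and define

$$\kappa(b)=\exp\Big(\frac1{2\pi}\int P\ln W_b\,d\omega\Big).\tag{4}$$

The substitution $\omega=\frac12\cot x$ gives $P=4\sin^2x$ and $P\,|d\omega|=2\,dx$. For $b\le\frac14$ one has $\lambda=b$, and hence $\kappa(b)=b$. For $b>\frac14$, writing $\lambda=1/(4\sin^2\delta)$ with $0<\delta<\pi/2$ gives

$$b=\frac1{2\pi}\Big(\cot\delta+\frac{\delta}{\sin^2\delta}\Big),\qquad \kappa(b)=\exp\Big(-\frac4\pi\int_0^\delta x\cot x\,dx\Big).\tag{5}$$

## III. Privacy-preserving algorithm design

At sparse times $k_1\le k_2\le\cdots$, sensor $i$ forms a noisy linear statistic $z_{i,r}$, called a *release*, such that

$$\mathbb Ez_{i,r}=\gamma_{i,r}B_i^{1/2}\bar H_i\theta$$

for a known scalar $\gamma_{i,r}$. Put $\Gamma_{i,r}=\sum_{l\le r}\gamma_{i,l}^2$. The privacy noises $d_{i,r}$ and $d'_{i,r}$, $r\in\mathbb Z$, are independent $\mathcal N(0,I_{m_i})$ vectors, independent of everything else.

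**Design I, for budget (2).** Suppose $A_k\to\infty$ and $\varepsilon_kA_k=O(1)$. Set

$$k_r=\min\{k:A_k\ge e^{\sqrt r}\},\qquad a_r=A_{k_r},\qquad c_r=(a_r^{-2}-a_{r+1}^{-2})^{1/2},$$

$$z_{i,r}=c_rB_i^{1/2}\sum_{t\le k_r}\varepsilon_tA_t\,y_{i,t}+d_{i,r},\qquad\gamma_{i,r}=c_rD_{k_r}.\tag{6}$$

**Design II, for budget (3).** Fix $\tau\in(0,1)$ and a sufficiently small $h\in(0,h_0]$, where $h_0=(\rho-2)/(\rho+2)$. Lemma A.1 provides real polynomials $G_i(\zeta)=\sum_lg_{i,l}\zeta^l$ and $F_i(\zeta)=\sum_lf_{i,l}\zeta^l$, with $f_{i,0}\ne0$, such that

$$|G_i|^2+|F_i|^2=1\ \text{ on }|\zeta|=1,\qquad\sum_lg_{i,l}^2<b_i(1-e^{-h}),\qquad G_i(e^{-h/2})^2>\tau^2\kappa(b_i).\tag{7}$$

For a large $K_0$, set $k_r=\lceil K_0e^{hr}\rceil$ for $r\ge0$, and $\Delta_r=k_r-k_{r-1}$. Let $\xi_{i,r}=d'_{i,r}$ for $r\le0$. For $r\ge1$, let

$$\xi_{i,r}=\sqrt{\tau/\Delta_r}\;\Sigma_i^{-1/2}\sum_{k_{r-1}<t\le k_r}y_{i,t}+\sqrt{1-\tau}\,d'_{i,r},$$

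$$z_{i,r}=\sum_{l\ge0}\big(g_{i,l}\xi_{i,r-l}+f_{i,l}d_{i,r-l}\big),\qquad\gamma_{i,r}=\sum_{0\le l<r}g_{i,l}\sqrt{\tau\Delta_{r-l}}.\tag{8}$$

**Algorithm 1.** Fix one of the designs and a spanning tree of the union graph.

- **Privacy preservation.** At time $k_r$, sensor $i$ forms $z_{i,r}$. It clips each coordinate to $[-2^r,2^r]$ and rounds it to a multiple of $2^{-r}$. The result $\hat z_{i,r}$ is encoded with $2r+2$ bits per coordinate.
- **Information fusion.** Order all bits by release index, then by originating sensor, then by position. Each directed tree link forwards, in this order, the bits originating on its side of the tree. A bit $s\in\{\pm1\}$ is sent as the pair $(+1,s)$ in two successive activations of the link. An active link sends $-1$ if it is outside the tree or its next bit is not yet available.
- **Estimate update.** For $k_{r+1}\le k<k_{r+2}$, set $J_{i,k}=kQ_i+\sum_{j\ne i}\Gamma_{j,r}Q_j$ and

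$$\hat\theta_{i,k}=J_{i,k}^+\Big[\bar H_i^\top B_i\sum_{t\le k}y_{i,t}+\sum_{j\ne i}\bar H_j^\top B_j^{1/2}\sum_{l\le r}\gamma_{j,l}\hat z_{j,l}\Big].\tag{9}$$

A release that has not arrived is replaced by $0$ in (9). Estimates before time $k_2$ are arbitrary.

**Remark 2.** Every message is binary. The first $r$ releases contain $O(r^2)$ bits, so only $O(\ln^4k)$ messages up to time $k$ are not idle. Unlike the algorithm of [1], Algorithm 1 needs an agreed tree, and each sensor must know the matrices $\bar H_j$ and budgets of the others. None of these depends on the data.

## IV. Privacy analysis

This section shows that the budgets hold for every value of the observation, and not only in expectation.

**Theorem 1.** Algorithm 1 is admissible. Under Design I, $\mathcal I_S(y_{i,k})\le\varepsilon_k^2B_i$ for all $i,k$. Under Design II with $K_0$ large enough, $\mathcal I_S(y_{i,k})\le b_iB_i/k$ for all $i,k$.

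*Proof.* Given $Y$, the releases of different sensors are independent. Those of sensor $j$ are jointly Gaussian, with a fixed nonsingular covariance and a mean linear in $Y_j$. The probability of a finite transcript is therefore a graph factor times one Gaussian probability per sensor. Each Gaussian probability either vanishes identically, or is positive and smooth with bounded gradient. This gives admissibility.

The transcript is a function of the releases of sensor $i$ and of variables independent of $(Y_i,d_i,d_i')$. By the data processing inequality for Fisher information [11], it suffices to bound the information in $z=\operatorname{col}\{z_{i,1},\dots,z_{i,R}\}$ for every $R$.

Under Design I, disclose all other observations as well. By (6), the information about $y_{i,k}$ is then at most

$$\varepsilon_k^2A_k^2\sum_{r:\,k_r\ge k}(a_r^{-2}-a_{r+1}^{-2})\,B_i\le\varepsilon_k^2B_i.$$

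Under Design II, observations with $k\le k_0$ enter no release. Let $k_{q-1}<k\le k_q$ with $q\ge1$. Stack the vectors $\xi_{i,r}$ and $d_{i,r}$ that enter $z$ into a vector $x$, omitting the term $y_{i,k}$ from $\xi_{i,q}$. Then

$$z=Tx+v\otimes\Sigma_i^{-1/2}y_{i,k},\qquad v_r=\sqrt{\tau/\Delta_q}\;g_{i,r-q},$$

where $T$ is the matrix of the filter (8) and $g_{i,l}=0$ for $l<0$. The first relation in (7) says that $TT^\top=I$. Hence

$$z=T\big(x+T^\top(v\otimes\Sigma_i^{-1/2}y_{i,k})\big).$$

The blocks of $x$ are independent of each other and of $y_{i,k}$. By Lemma A.2, each has location Fisher information at most $\tau^{-1}I$ once $K_0$ is large. Data processing now gives

$$\mathcal I_z(y_{i,k})\le\tau^{-1}\|v\|^2B_i\le\frac{\sum_lg_{i,l}^2}{\Delta_q}B_i.$$

As $K_0\to\infty$, $\Delta_q/k_q\to1-e^{-h}$ uniformly in $q$. By the strict inequality in (7), the right side is at most $b_iB_i/k_q\le b_iB_i/k$ for large $K_0$. ∎

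## V. Convergence analysis

**Theorem 2.** Under Design I, for every $\theta$ and $i$,

$$\tilde\theta_{i,k}=O\big(\sqrt{\ln\ln A_k}/A_k\big)\quad\text{a.s.},\qquad\mathbb E\|\tilde\theta_{i,k}\|^2=O(A_k^{-2}).$$

If moreover $\varepsilon_kA_k\to0$, then $A_k\tilde\theta_{i,k}$ converges in distribution to $\mathcal N\big(0,4(\Pi_iQ\Pi_i)^+\big)$, and its second moments converge to those of this limit.

*Proof.* The gains do not depend on the sensor, so write $\gamma_r$ and $\Gamma_r$. Since $\varepsilon_k\to0$, we have $a_r=e^{\sqrt r}+o(1)$. Thus $a_{r+1}\sim a_r$, and $k_{r+1}-k_r\ge r^3$ for large $r$. From (6),

$$\gamma_r^2\sim\frac{a_{r+1}^2-a_r^2}4,\qquad\gamma_rc_r\le\frac{2(a_{r+1}-a_r)}{a_r}.\tag{10}$$

Hence $\Gamma_r\sim A_k^2/4$ for $k_{r+1}\le k<k_{r+2}$. Minkowski's inequality gives $\|z_{j,r}\|_\rho=O(\gamma_r+1)=O(e^{\sqrt r})$, so Lemma A.3 applies.

Put $v_{j,t}=y_{j,t}-\bar H_j\theta$ and $U_{j,k}=\sum_{t\le k}\varepsilon_tA_tv_{j,t}$. For large $k$, (9) gives

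$$\tilde\theta_{i,k}=J_{i,k}^{-1}(E_1+E_2+E_3+E_4),$$

where

$$E_1=\bar H_i^\top B_i\sum_{t\le k}v_{i,t},\qquad E_2=\sum_{j\ne i}\bar H_j^\top B_j^{1/2}\sum_{l\le r}\gamma_ld_{j,l},\qquad E_3=\sum_{j\ne i}\bar H_j^\top B_j\sum_{l\le r}\gamma_lc_lU_{j,k_l}.$$

By Lemma A.3, the remainder $E_4$ is bounded almost surely and in mean square.

If $\mu\in[0,1]$ is an eigenvalue of $Q^{-1/2}Q_iQ^{-1/2}$, then $Q^{-1/2}J_{i,k}Q^{-1/2}$ acts on its eigenspace as $k\mu+\Gamma_r(1-\mu)$. Also $A_k^2\le2D_k=O(k)$, and $\bar H_i^\top$ has the same range as $Q_i$. Therefore

$$J_{i,k}^{-1}=O(A_k^{-2}),\qquad J_{i,k}^{-1}\bar H_i^\top=O(1/k).\tag{11}$$

The three main terms are bounded as follows.

- By Lemma A.4 and (11), $J_{i,k}^{-1}E_1=O(\sqrt{\ln\ln k/k})$ a.s. This is $O(\sqrt{\ln\ln A_k}/A_k)$ because $A_k^2=O(k)$. Also $\|J_{i,k}^{-1}E_1\|_2=O(k^{-1/2})$.
- $E_2$ has the law of a Brownian motion with covariance $Q-Q_i$ sampled at the times $\Gamma_r$. Thus $E_2=O(A_k\sqrt{\ln\ln A_k})$ a.s., and $\|E_2\|_2=O(A_k)$.
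- By Lemma A.4, $U_{j,k}=O(A_k\sqrt{\ln\ln A_k})$ a.s. Also $\|U_{j,k}\|_2^2\le C\sum_{t\le k}(\varepsilon_tA_t)^2=O(A_k^2)$. By the second relation in (10), both bounds pass to $E_3$.

Together with (11), these prove the first two claims.

If $\varepsilon_kA_k\to0$, then $A_k^2=o(k)$ and $\|U_{j,k}\|_2=o(A_k)$. So $E_1$, $E_3$ and $E_4$ contribute $o(1/A_k)$ in $\|\cdot\|_2$. Moreover,

$$\Gamma_rJ_{i,k}^{-1}=\big(Q+(k/\Gamma_r-1)Q_i\big)^{-1}\to\Omega:=(\Pi_iQ\Pi_i)^+.$$

Hence the centred Gaussian vector $A_kJ_{i,k}^{-1}E_2$ has covariance tending to $4\Omega(Q-Q_i)\Omega=4\Omega$. ∎

For the critical budget, define

$$\Lambda_i=Q_i+\sum_{j\ne i}\kappa(b_j)Q_j.$$

**Theorem 3.** Under Design II, for every $\theta$, $i$ and matrix $L$ with $n$ columns,

$$\limsup_{k\to\infty}k\,\mathbb E\|L\tilde\theta_{i,k}\|^2\le\tau^{-3}e^{2h}\operatorname{tr}(L\Lambda_i^{-1}L^\top).$$

*Proof.* By (8), $\gamma_{j,r}\sim\sqrt{\tau\Delta_r}\,G_j(e^{-h/2})$, so $\Gamma_{j,r}\sim\tau G_j(e^{-h/2})^2k_r$. Since $k<k_{r+2}\sim e^{2h}k_r$, (7) gives $J_{i,k}\ge\tau^3e^{-2h}k\Lambda_i$ for large $k$.

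By the first relation in (7), the releases are uncorrelated and have identity covariance. With $z_{j,l}$ in place of the received values, (9) would therefore be unbiased with covariance $J_{i,k}^{-1}$. Finally, $|\gamma_{j,r}|+\|z_{j,r}\|_\rho=O(e^{hr/2})$. By Lemma A.3, the replacement changes the estimate by $O(1/k)$ in $\|\cdot\|_2$. ∎

## VI. Trade-off between privacy and convergence rate

This section first bounds the information about $\theta$ that any protocol can carry. It then converts this bound into a bound on the error.

Let $H_{j,t}=\bar H_j$, and consider any admissible protocol. Define

$$V_{j,t,k}=\mathbb E\big[\nabla_{y_{j,t}}\ln p(S_k|Y)\,\big|\,S_k\big],\qquad\ell_{j,k}=\bar H_j^\top\sum_{t\le k}V_{j,t,k},\qquad\mathcal J_{j,k}=\mathbb E\,\ell_{j,k}\ell_{j,k}^\top.$$

The matrix $\mathcal J_{j,k}$ is the information about $\theta$ that sensor $j$ has published by time $k$.

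**Proposition 1.** The following bounds hold for all $\theta$, $k$ and $K$.

a) Under (2), $\mathcal J_{j,k}\le A_k^2Q_j$.

b) Under (2), $\displaystyle\sum_{k<K}\Big(\frac1{D_k}-\frac1{D_{k+1}}\Big)\mathcal J_{j,k}\le\sum_{k\le K}\frac{\varepsilon_k}{A_k}\,Q_j$.

c) Under (3) with Gaussian observation noises, $\displaystyle\sum_{k<K}\frac{\mathcal J_{j,k}}{k(k+1)}\le\kappa(b_j)(4+\ln K)\,Q_j$.

*Proof.* If $u^\top Q_ju=0$, then $u^\top\ell_{j,k}=0$. So fix $u$ with $u^\top Q_ju=1$, and set

$$X_{t,k}=(\bar H_ju)^\top V_{j,t,k},\qquad\delta_{t,k}=X_{t,k}-X_{t,k-1},\qquad I_k=u^\top\mathcal J_{j,k}u.$$

By Lemma A.5, $X_{t,k}$ is a martingale in $k$ that vanishes for $k<t$. Its second moment is at most $\varepsilon_t^2$ under (2), and at most $b_j/t$ under (3). In particular,

$$I_k-I_{k-1}=\mathbb E\Big(\sum_{t\le k}\delta_{t,k}\Big)^2.\tag{12}$$

a) This is Minkowski's inequality for $\sum_{t\le k}X_{t,k}$.

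b) By (12) and the Cauchy–Schwarz inequality, $I_k-I_{k-1}\le D_k\sum_{t\le k}\mathbb E\delta_{t,k}^2/(\varepsilon_tA_t)$. Hence

$$\sum_{k\le K}\frac{I_k-I_{k-1}}{D_k}\le\sum_{t\le K}\frac{\mathbb EX_{t,K}^2}{\varepsilon_tA_t}\le\sum_{t\le K}\frac{\varepsilon_t}{A_t}.$$

Sum by parts and drop the nonnegative term $I_K/D_K$.

c) Write $b=b_j$. Gaussian integration by parts in $y_{j,t}$ is valid for almost every transcript by Definition 1 iii). It gives $V_{j,t,k}=\mathbb E[\Sigma_j^{-1}w_{j,t}|S_k]$. Thus

$$X_{t,k}=\mathbb E[\eta_t|S_k],\qquad\eta_t=(\bar H_ju)^\top\Sigma_j^{-1}w_{j,t},\tag{13}$$

and the $\eta_t$ are orthonormal.

For $\operatorname{Re}\zeta\ge0$, introduce the Mellin transforms

$$e_t(\zeta)=\int_{t-1}^tx^{\zeta-1/2}dx,\qquad\Psi_k(\zeta)=\sum_{t\le k}\delta_{t,k}\,e_t(\zeta).$$

Only indices $t\le k$ occur, because messages cannot depend on future observations. Therefore $k^{-\zeta}\Psi_k(\zeta)$ is bounded and analytic in the right half-plane, and continuous up to the boundary. Its value at $\zeta=\frac12$ is $k^{-1/2}\sum_t\delta_{t,k}$.

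The log-modulus of such a function is at most the Poisson integral of its boundary log-modulus [15, Ch. II]. The Poisson kernel at $\frac12$ is $P/2\pi$. Using (4) and then Jensen's inequality,

$$\frac1k\Big(\sum_t\delta_{t,k}\Big)^2\le\exp\Big(\frac1{2\pi}\int P\ln|\Psi_k(\mathrm i\omega)|^2d\omega\Big)\le\frac{\kappa(b)}{2\pi}\int\frac P{W_b}\,|\Psi_k(\mathrm i\omega)|^2d\omega.$$

Take expectations and sum over $k\le K$. By (12) and the orthogonality of martingale increments,

$$\sum_{k\le K}\frac{I_k-I_{k-1}}k\le\frac{\kappa(b)}{2\pi}\int\frac P{W_b}\,\Phi\,d\omega,\qquad\Phi(\omega)=\mathbb E\Big|\sum_{t\le K}X_{t,K}\,e_t(\mathrm i\omega)\Big|^2.\tag{14}$$

The observation noise bounds the height of $\Phi$. Indeed, $|e_1(\mathrm i\omega)|\le2$ and $|e_t(\mathrm i\omega)|^2\le\ln\frac t{t-1}$ for $t\ge2$, so (13) gives

$$\Phi(\omega)\le\sum_{t\le K}|e_t(\mathrm i\omega)|^2\le4+\ln K.$$

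The privacy budget bounds the area of $\Phi$. By Plancherel's theorem in the variable $\ln x$,

$$\frac1{2\pi}\int\Phi\,d\omega=\sum_{t\le K}\mathbb EX_{t,K}^2\le b(1+\ln K).$$

So $W=\Phi/(4+\ln K)$ satisfies $0\le W\le1$ and $\int W\le\int W_b$. Now $P/W_b=\lambda^{-1}+(P-\lambda^{-1})_+$, and $W_b=1$ wherever the second term is positive. Consequently,

$$\int\frac P{W_b}\,W\le\lambda^{-1}\int W_b+\int(P-\lambda^{-1})_+W_b=\int P=2\pi.$$

Insert this into (14) and sum by parts as in b). ∎

Parts b) and c) control time averages only. The next theorem shows that this is enough. For a normalizing sequence $\alpha_k$ and a matrix $L$ with $n$ columns, define the asymptotic risk

$$\mathcal R_i(\theta)=\sup_{R>0}\limsup_{k\to\infty}\mathbb E_\theta\min\big\{\alpha_k^2\|L\tilde\theta_{i,k}\|^2,R^2\big\}.$$

It is at most $\limsup_k\alpha_k^2\mathbb E_\theta\|L\tilde\theta_{i,k}\|^2$. It vanishes if $\alpha_k\tilde\theta_{i,k}\to0$ in probability.

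**Theorem 4.** Let $H_{j,t}=\bar H_j$. For every admissible protocol, every sequence of estimates and every $L$, the following hold for Lebesgue-almost every $\theta$.

a) Under (2) with $A_k\to\infty$ and $\alpha_k=A_k$, $\ \mathcal R_i(\theta)\ge4\operatorname{tr}\big(L(\Pi_iQ\Pi_i)^+L^\top\big)$.

b) Under (3) with Gaussian observation noises and $\alpha_k=\sqrt k$, $\ \mathcal R_i(\theta)\ge\operatorname{tr}(L\Lambda_i^{-1}L^\top)$.

*Proof.* In case a), set

$$\Pi=\Pi_i,\qquad\Lambda=\tfrac14\Pi Q\Pi,\qquad\ell_k=\Pi\sum_{j\ne i}\ell_{j,k},\qquad\beta_k=A_k^2\Big(\frac1{D_k}-\frac1{D_{k+1}}\Big)\sim\frac{4\varepsilon_{k+1}}{A_{k+1}}.$$

In case b), set

$$\Pi=I,\qquad\Lambda=\Lambda_i,\qquad\ell_k=\sum_{j\ne i}\ell_{j,k}+\bar H_i^\top\Sigma_i^{-1}\sum_{t\le k}w_{i,t},\qquad\beta_k=\frac1{k+1}.$$

In both cases $\sum_k\beta_k=\infty$; in case a) this is the Abel–Dini theorem. Let $\langle\cdot\rangle_K$ be the average over $k<K$ with weights proportional to $\beta_k$. By Lemma A.5, the contributions of different sensors to $\ell_k$ are uncorrelated. Proposition 1 therefore gives, uniformly in $\theta$,

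$$\big\langle\alpha_k^{-2}\,\mathbb E_\theta\,\ell_k\ell_k^\top\big\rangle_K\le(1+o(1))\Lambda.\tag{15}$$

Next, $\ell_k$ is the score of the data available to sensor $i$, along directions in the range of $\Pi$. To see this, write an expectation as an integral against $p(s|Y)$, with $y_{j,t}=\bar H_j\theta+w_{j,t}$ for $j\ne i$.

- In case a), $Y_i$ does not change along these directions.
- In case b), integrate over $y_{i,1},\dots,y_{i,k}$ with their Gaussian density, whose score is the last term of $\ell_k$.

Differentiating $p(s|Y)$ produces the factor $\sum_{j\ne i}\sum_t\bar H_j^\top\nabla_{y_{j,t}}\ln p$. By Lemma A.5 c), its conditional mean given $(S_k,Y_i)$ is $\sum_{j\ne i}\ell_{j,k}$. Definition 1 iii) justifies the use of Fubini's theorem here and below.

Put $x_k=\alpha_kL\tilde\theta_{i,k}$ and $\psi(x)=x/\sqrt{1+\|x\|^2/R^2}$. The Jacobian $\psi'$ is symmetric, with eigenvalues between $(1+\|x\|^2/R^2)^{-3/2}$ and $1$. With $m(x)=\min\{\|x\|^2,R^2\}$,

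$$\|\psi(x)\|^2\le m(x),\qquad\psi'(x)\ge\Big(1-\frac{3m(x)}{2R^2}\Big)I.\tag{16}$$

Define $Z_k(\theta)=\mathbb E_\theta\big[\alpha_k^{-1}\psi(x_k)\ell_k^\top-\psi'(x_k)L\Pi\big]$. For $\phi\in C_c^\infty(\mathbb R^n)$, integration by parts in $\theta$ gives

$$\int\phi\,Z_k\,d\theta=-\frac1{\alpha_k}\int\mathbb E_\theta[\psi(x_k)]\,\nabla\phi^\top\Pi\,d\theta\to0.$$

Hence $\int\phi\,\langle Z_k\rangle_K\,d\theta\to0$. By (15), $\langle Z_k\rangle_K$ is bounded uniformly in $\theta$ and $K$, so this convergence extends to every integrable $\phi$.

Suppose $\mathcal R_i\le c$ on a set $\Theta$ of finite positive measure, and let $\phi$ be the uniform density on $\Theta$. Write $\bar{\mathbb E}_K[\cdot]=\int\phi\,\langle\mathbb E_\theta[\cdot]\rangle_K\,d\theta$. Since $m$ is bounded, the reverse Fatou lemma gives $\limsup_K\bar{\mathbb E}_Km(x_k)\le c$. Multiply $Z_k$ on the right by $\Lambda^+L^\top$, take the trace, and use $\Pi\Lambda^+=\Lambda^+$:

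$$\bar{\mathbb E}_K\operatorname{tr}\big(\psi'(x_k)L\Lambda^+L^\top\big)=\bar{\mathbb E}_K\big[\alpha_k^{-1}\psi(x_k)^\top L\Lambda^+\ell_k\big]+o(1).$$

Let $c^*=\operatorname{tr}(L\Lambda^+L^\top)$. By (15), (16) and the Cauchy–Schwarz inequality,

$$\Big(1-\frac{3c}{2R^2}\Big)c^*\le\sqrt{c\,c^*}.$$

Letting $R\to\infty$ gives $c\ge c^*$. Thus $\{\mathcal R_i\le c\}$ is a null set for every $c<c^*$. ∎

Say that $\alpha_k^{-2}\Omega$ is the *optimal covariance* of sensor $i$ under a budget if, for every $L$:

- every admissible algorithm within the budget has $\limsup_k\alpha_k^2\mathbb E\|L\tilde\theta_{i,k}\|^2\ge\operatorname{tr}(L\Omega L^\top)$ for almost every $\theta$;
- for every $\eta>0$, some 1-bit algorithm within the budget makes this limit superior at most $(1+\eta)\operatorname{tr}(L\Omega L^\top)$ for every $\theta$.

**Theorem 5 (exact trade-off).** Suppose Assumptions 1–3 hold.

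i) For $\chi\in[1,2]$, Algorithm 1 achieves $\mathcal I_S(y_{i,k})\le k^{-\chi}B_i$ for all $i,k$, and almost surely

$$\tilde\theta_{i,k}=\begin{cases}O\big(\sqrt{\ln\ln k}\,/\,k^{1-\chi/2}\big),&1\le\chi<2,\\[2pt]O\big(\sqrt{\ln\ln\ln k}\,/\ln k\big),&\chi=2.\end{cases}$$

More generally, if $\sum_k\varepsilon_k=\infty$, then almost sure convergence of all estimates is achievable within (2) with 1-bit messages.

Suppose in addition that $H_{j,t}=\bar H_j$ for all $j,t$.

ii) Let $\ker\bar H_i\ne\{0\}$, and take any admissible algorithm within (2). If $\sum_k\varepsilon_k<\infty$, then $\tilde\theta_{i,k}\to0$ in probability only for a null set of $\theta$. If $\sum_k\varepsilon_k=\infty$, then $A_k\tilde\theta_{i,k}\to0$ in probability only for a null set of $\theta$.

iii) Under the budget $k^{-\chi}B_j$, the optimal covariance of sensor $i$ is

$$\frac{(2-\chi)^2}{k^{2-\chi}}\,(\Pi_iQ\Pi_i)^+\quad(1<\chi<2),\qquad\frac4{\ln^2k}\,(\Pi_iQ\Pi_i)^+\quad(\chi=2).$$

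iv) Under the critical budget (3) with Gaussian observation noises, the optimal covariance of sensor $i$ is

$$\frac1k\Big(\bar H_i^\top\Sigma_i^{-1}\bar H_i+\sum_{j\ne i}\kappa(b_j)\,\bar H_j^\top\Sigma_j^{-1}\bar H_j\Big)^{-1}.$$

In iii) and iv), the same algorithm serves all sensors and all $L$.

*Proof.* For $\varepsilon_k=k^{-\chi/2}$, we have $A_k\sim2k^{1-\chi/2}/(2-\chi)$ if $\chi<2$, and $A_k\sim\ln k$ if $\chi=2$. So $\varepsilon_kA_k$ is bounded for $\chi=1$ and tends to $0$ for $\chi>1$. Theorem 2 gives the rates in i). Theorems 2 and 4 a) give iii). Theorems 3 and 4 b), with $\tau$ close to $1$ and $h$ small, give iv). Theorem 1 ensures the budgets.

If $\sum_k\varepsilon_k=\infty$, define recursively $\varepsilon_k'=\min\{\varepsilon_k,1/(1+A_{k-1}')\}$, where $A_k'=\sum_{t\le k}\varepsilon_t'$. Then $\varepsilon_k'A_k'\le1$. If $A_k'$ were bounded, then $\varepsilon_k'\ge\min\{\varepsilon_k,c\}$, whose sum diverges. Hence $A_k'\to\infty$, and Design I for $\{\varepsilon'_k\}$ completes i).

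The second claim of ii) is Theorem 4 a) with $L=I$. For the first, take $u\in\ker\bar H_i\setminus\{0\}$ and an event $\mathcal E$ determined by $\hat\theta_{i,k}$. The score computation in the proof of Theorem 4, together with Lemma A.5 b) and Proposition 1 a), gives

$$|\mathbb P_{\theta+u}(\mathcal E)-\mathbb P_\theta(\mathcal E)|\le\int_0^1\mathbb E_{\theta+su}|u^\top\ell_k|\,ds\le A_\infty\sqrt{u^\top Qu}.$$

If the right side is less than $1$, the estimates cannot be consistent at both $\theta$ and $\theta+u$. The points of consistency therefore form a countable set on every line parallel to $u$. By Fubini's theorem, they form a null set. ∎

**Remark 3.** Part i) improves (1) by a polynomial factor for every $\nu<1$. By ii), the range $\chi\le2$ cannot be extended, and the rates are optimal apart from the iterated logarithm. The condition $\ker\bar H_i\neq\{0\}$ only excludes sensors that need no communication.

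**Remark 4.** In iv), each observation of sensor $j$ is worth $\kappa(b_j)$ observations to the other sensors. For $b\le\frac14$, the height constraint on $\Phi$ is inactive and $\kappa(b)=b$. For $b>\frac14$, a band of frequencies saturates, and strict Jensen's inequality gives $\kappa(b)<\min\{b,1\}$. By (5), $1-\kappa(b)\sim4/(\pi^2b)$ as $b\to\infty$. Thus leakage $O(1/k)$ preserves the order of the non-private error, but never its constant. Since Theorem 3 does not assume Gaussianity, Gaussian noises are least favourable among those with covariances $\Sigma_j$.

**Remark 5.** Theorem 2 of [1] shows that quantizing a given Gaussian-perturbed signal reduces its leakage by a factor of at least $\pi/2$. Theorem 5 complements this: at equal budgets, binary and real-valued messages have the same optimal covariance.

## VII. Numerical example

The following values come from the formulas above, not from simulation. Take the eight sensors of [1] without sensor failures, so that $\bar H_i=[1\ \ 0]$ for odd $i$ and $\bar H_i=[0\ \ 1]$ for even $i$. Let the noises be $\mathcal N(0,\sigma^2)$. Sensor 1 can learn $\theta_2$ only from the four even sensors.

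| Leakage budget | Optimal mean square error for $\theta_2$ |
|---|---|
| none | $0.25\,\sigma^2/k$ |
| $1/(\sigma^2k)$, where $\kappa(1)\approx0.67$ | $\approx0.37\,\sigma^2/k$ |
| $1/(4\sigma^2k)$ | $\sigma^2/k$ |
| $k^{-1.6}$ | $0.04\,k^{-0.4}$ |
| $k^{-2}$ | $1/\ln^2k$ |
| $k^{-2.1}$ | no convergence |

## VIII. Conclusion

This paper has replaced the achievable trade-off of [1] by the optimal one, including the threshold for convergence, the exponents and the leading constants. One-bit messages over switching graphs lose nothing to first order.

Some questions remain open. The critical constant has been proved optimal only for Gaussian noises and budgets proportional to $\Sigma_j^{-1}$; the latter is no restriction for scalar observations. That constant is approached arbitrarily closely, but is not shown to be attained. Lower bounds for a given law of random measurement matrices, and the necessity of the iterated logarithm, are not addressed.

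## Appendix A. Lemmas

**Lemma A.1.** Given $b>0$ and $\tau\in(0,1)$, real polynomials $G,F$ with $F(0)\neq0$ satisfying (7) exist for all sufficiently small $h$.

*Proof.* Let $f(\vartheta)=\tau W_b(\vartheta/h)$ on $[-\pi,\pi]$. It is even and continuous, with values in $(0,\tau]$. Its mean is at most $\tau hb$, which is less than $b(1-e^{-h})$ for small $h$. The Poisson integral of $\ln f$ at the point $e^{-h/2}$ of the unit disc is

$$\frac1{2\pi}\int_{-\pi/h}^{\pi/h}\frac{h(1-e^{-h})}{(1-e^{-h/2})^2+4e^{-h/2}\sin^2(h\omega/2)}\,\ln\big(\tau W_b(\omega)\big)\,d\omega.$$

As $h\to0$, the kernel tends to $P(\omega)$ and is bounded by $CP(\omega)$. Since $|\ln W_b|$ grows logarithmically, the integral tends to $\ln(\tau\kappa(b))$. It thus exceeds $\ln(\tau^2\kappa(b))$ for small $h$.

Both strict inequalities persist when $f$ is replaced by a uniformly close even trigonometric polynomial with values in $(0,1)$. By the Fejér–Riesz theorem, a strictly positive even trigonometric polynomial is the squared modulus of a real polynomial without zeros in the closed unit disc. Write $f=|G|^2$ and $1-f=|F|^2$ in this way. Then $\sum_lg_l^2$ is the mean of $f$. Since $\ln|G|^2$ is harmonic, $\ln G(e^{-h/2})^2$ is the Poisson integral of $\ln f$. ∎

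The next lemma is a standard consequence of Gaussian smoothing; compare [13].

**Lemma A.2.** Consider independent centred vectors with identity covariance and a common bound on their $\rho$-th moments. Let $X$ be $\sqrt{\tau/\Delta}$ times a sum of $\Delta$ or $\Delta-1$ of them, and let $Z\sim\mathcal N(0,(1-\tau)I)$ be independent of $X$. As $\Delta\to\infty$, the location Fisher information matrix of $X+Z$ tends to $I$, uniformly over the choice of summands.

*Proof.* Take any sequence of choices with $\Delta\to\infty$. By Lyapunov's theorem, $X$ converges in law to $\mathcal N(0,\tau I)$. The density of $X+Z$ and its gradient are expectations of bounded continuous functions of $X$, so they converge pointwise to those of $\mathcal N(0,I)$. By Scheffé's lemma, the score of $X+Z$ then converges in law to $\mathcal N(0,I)$. This score equals $-\mathbb E[Z|X+Z]/(1-\tau)$, so its fourth moments are bounded. Hence its second moments converge. ∎

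**Lemma A.3.** Suppose $k_{r+1}-k_r\ge r^3$ for large $r$, and $|\gamma_{j,r}|+\|z_{j,r}\|_\rho=O(e^{h_0r/2})$. Replace the received values in (9) by the exact $z_{j,l}$. Then the bracket changes by a vector whose norm has a square-integrable supremum over $k$.

*Proof.* Rounding and clipping give

$$\|z_{j,r}-\hat z_{j,r}\|_2\le C2^{-r}+2^{-r(\rho-2)/2}\|z_{j,r}\|_\rho^{\rho/2}.$$

By the choice of $h_0$,

$$|\gamma_{j,r}|\,\|z_{j,r}-\hat z_{j,r}\|_2=O\big((\sqrt e/2)^r+(\sqrt e/2)^{r(\rho-2)/2}\big),$$

which is summable.

It remains to treat delays. Delivering all releases of index at most $r$ to all sensors takes $O(r^2)$ link uses. At any time after $k_r$ at which this is unfinished, consider the first bit not yet delivered everywhere. Some tree link has this bit at its tail but not at its head, and the bit is next in that link's order. By irreducibility, the link is active within $M$ steps with conditional probability at least a fixed $p_0>0$.

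There are at least $r^3/M-1$ disjoint windows of $M$ steps between $k_r$ and $k_{r+1}$. By comparison with a binomial variable, delivery is unfinished at time $k_{r+1}$ with probability $O(e^{-cr^3})$. The missing terms then have total norm $O(e^{Cr})$. Since $\sum_re^{Cr}e^{-cr^3/2}<\infty$, Minkowski's inequality completes the proof. ∎

**Lemma A.4.** Let $v_t$ be independent centred vectors with uniformly bounded moments of order $\rho>2$. If $0\le\omega_t\le C$ and $D_k=\sum_{t\le k}\omega_t\to\infty$, then $\sum_{t\le k}\omega_tv_t=O(\sqrt{D_k\ln\ln D_k})$ a.s.

*Proof.* Let $X_t$ be one coordinate of $\omega_tv_t$, so that $\mathbb EX_t^2+\mathbb E|X_t|^\rho\le C\omega_t$. For each integer $q\ge2$, consider the indices with $D_t\le2^q$, and replace $X_t$ by $0$ when $|X_t|>x_q:=2^{q/2}/q$.

The probability that some term is changed is at most $C2^qx_q^{-\rho}$, which is summable in $q$. The absolute values of the truncated means sum to at most $C2^qx_q^{1-\rho}=o(2^{q/2})$. By the maximal Bernstein inequality [14], some centred truncated partial sum exceeds $x$ in absolute value with probability at most

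$$2\exp\Big(-\frac{x^2}{2C2^q+4x_qx/3}\Big).$$

For $x=\sqrt{6C2^q\ln q}$ and large $q$, this is at most $2q^{-2}$. The Borel–Cantelli lemma gives the claim. ∎

**Lemma A.5.** For an admissible protocol within (2) or (3):

a) $V_{j,t,k}$ is a martingale in $k$, vanishes for $k<t$, and satisfies $\mathbb EV_{j,t,k}V_{j,t,k}^\top\le\mathbb E\mathcal I_S(y_{j,t})$.

b) $V_{j,t,k}$ and $V_{j',t',k}$ are uncorrelated for $j\ne j'$.

c) For $i\ne j$, $V_{j,t,k}=\mathbb E[\nabla_{y_{j,t}}\ln p(S_k|Y)\,|\,S_k,Y_i]$ and $\mathbb E[V_{j,t,k}|Y_i]=0$.

*Proof.* Work symbol by symbol. By Definition 1 iii), $\nabla_{y_{j,t}}\ln(q_1\cdots q_l)$ is a martingale in the filtration $\sigma(Y,s_1,\dots,s_l)$, and it vanishes before time $t$. Its conditional means $V^{(l)}_{j,t}$ given $(s_1,\dots,s_l)$ therefore form a martingale too. Since $V_{j,t,k}=\mathbb E[\nabla_{y_{j,t}}\ln p(S_k|y_{j,t})\,|\,S_k]$, Jensen's inequality completes a).

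Group the factors by author:

$$q_1\cdots q_l=\pi_0(s)\prod_j\pi_j(s|Y_j).$$

The $Y_j$ are independent, so Bayes' formula gives

$$V^{(l)}_{j,t}=\frac{\int\nabla_{y_{j,t}}\pi_j(s|Y_j)\,d\mathbb P(Y_j)}{\int\pi_j(s|Y_j)\,d\mathbb P(Y_j)},$$

whether or not $Y_i$ is also conditioned on. Together with $\mathbb E[\nabla_{y_{j,t}}\ln p(S_k|Y)\,|\,Y]=0$, this proves c).

The same formula shows that $V^{(l)}_{j,t}$ changes only at symbols authored by $j$. Two square-integrable martingales that start at zero and never move at the same step are uncorrelated. This proves b). ∎
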